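# The Critical Step Size of Decentralized Natural Policy Gradient for Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a tabular softmax policy, natural policy gradient converges to an optimal policy for every step size. This paper asks which step sizes remain safe in the decentralized method MDNPG of Chen, Feng, Gao and Wei, where each of $n$ agents preconditions a tracked gradient with its own Fisher information matrix. For exact gradients, lazy weights and any fixed, sufficiently small spectral gap, the critical step size is shown to be
$$\Theta\big((\log\log n/\log n)^{3/2}\big).$$
Below this order, every agent converges to a globally optimal policy, and the output has suboptimality at most $3\log|\mathcal A|/(\eta T)$ after $T$ iterations with step size $\eta$. Above it, there is a symmetric network on which a quarter of the agents permanently abandon the optimal action, although their own rewards favor it. In particular, the spectral gap alone does not determine a safe step size.

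## 1 Introduction

A Markov decision process (MDP) consists of finite sets $\mathcal S$ and $\mathcal A$ of states and actions, a transition model, a reward, a discount factor $\gamma\in[0,1)$ and an initial distribution $\mu$. Natural policy gradient (NPG) [2] maximizes the expected return by preconditioning its gradient with the Fisher information matrix (FIM). For the softmax policy $\pi_\theta(a|s)\propto\exp\theta(s,a)$, exact NPG converges globally for every step size [3].

Chen et al. [1] extended NPG to networks. In their method, MDNPG, each agent tracks the average gradient and multiplies the tracker by the pseudoinverse of its own FIM. They prove convergence to stationary points when the FIM is uniformly positive definite. Their upper limit on the step size depends on the network only through the spectral gap.

For softmax policies the FIM degenerates during learning. A tracker contains old gradients of other agents, and MDNPG divides them by current local probabilities, which may be far smaller. This leads to the following question.

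> For which step sizes does MDNPG retain the global convergence of softmax NPG?

### 1.1 Multi-task reinforcement learning

The $n$ agents share the transition model, $\gamma$ and $\mu$. Agent $i$ has a private reward $r_i\in[-1,1]$, with discounted value $V_i(\theta)$ and advantage function $A_i^\theta$. The objective is $V=\frac1n\sum_iV_i$, and $V^\star$ is its optimal value. We assume that $|\mathcal A|\ge2$ and that $\mu$ has full support, and set
$$H=\frac1{1-\gamma},\qquad \kappa=\frac{H}{\min_s\mu(s)}.$$
Let $d_\theta$ be the discounted state visitation distribution and $q_\theta(s,a)=d_\theta(s)\pi_\theta(a|s)$. The policy gradient formula [3] reads, entrywise,
$$\nabla V_i(\theta)=q_\theta\,\Psi_i(\theta),\qquad \Psi_i(\theta):=HA_i^\theta. \tag{1.1}$$
The discounted FIM $F(\theta)$ is block diagonal, with blocks $d_\theta(s)\big(\operatorname{diag}\pi_\theta(\cdot|s)-\pi_\theta(\cdot|s)\pi_\theta(\cdot|s)^{\mathsf T}\big)$.

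### 1.2 Decentralized optimization setup

The agents communicate through a nonnegative doubly stochastic matrix $W$. Let $J=\frac1n\mathbf 1\mathbf 1^{\mathsf T}$ and $\rho=\|W-J\|_2$. We call $W$ *lazy* if $W_{ii}\ge1/2$ for all $i$. Any weight matrix becomes lazy when replaced by $(I+W)/2$.

### 1.3 Main contributions and outline of this paper

- We prove global convergence of exact MDNPG at rate $\mathcal O(1/(\eta T))$, with no lower bound on the FIM. The admissible step size is of order $(\log\log n/\log n)^{3/2}$.
- We show that this order cannot be improved, even with one state, three actions, symmetric weights and a constant spectral gap.

Section 2 states the results and reviews related work. Section 3 proves the theorems from five lemmas, whose proofs are in Section 4. Section 5 concludes.

Throughout, $c,C>0$ denote absolute constants that may change from line to line. Products and quotients of vectors are entrywise.

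## 2 MDNPG and convergence results

### 2.1 MDNPG with softmax policies

We study Algorithm 1 of [1] with the gradient estimator replaced by the exact gradient $g_i^t=\nabla V_i(\theta_i^t)$. Starting from $\theta_i^0=0$ and $y_i^0=g_i^{-1}=0$, it iterates
$$y_i^{t+1}=\sum_jW_{ij}\big(y_j^t+g_j^t-g_j^{t-1}\big),\qquad \theta_i^{t+1}=\sum_jW_{ij}\big(\theta_j^t+\eta F(\theta_j^t)^\dagger y_j^{t+1}\big). \tag{2.1}$$
The output $\theta_{\rm out}$ is drawn uniformly from $\{\theta_i^t: i\le n,\ t<T\}$.

Every tracker sums to zero over the actions at each state. Hence $F(\theta)^\dagger y$ equals $y/q_\theta$ up to one additive constant per state, and these constants affect no policy. We may therefore write
$$\theta^{t+1}=W(\theta^t+\eta u^t),\qquad u_i^t:=y_i^{t+1}/q_{\theta_i^t}.$$
With $K_0=W$ and $K_k=W^{k+1}-W^k$ for $k\ge1$, unrolling the recursions gives
$$y^{t+1}=\sum_{k=0}^tK_kg^{t-k},\qquad \theta^{t+1}-\theta^t=\eta\sum_{k=0}^tK_ku^{t-k}. \tag{2.2}$$

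### 2.2 Theoretical result

**Assumption 2.1.** The matrix $W$ is doubly stochastic and lazy, and $\rho<1$.

Let $p$ be the least real number with $p\ge2$ and $n^{1/p}\le\sqrt p$. Thus $p=\Theta(\log n/\log\log n)$. Put $\tau=p/(1-\rho)$.

**Theorem 2.1.** *There is an absolute constant $c_0>0$ such that, under Assumption 2.1, every $0<\eta\le c_0\kappa^{-9}\tau^{-3/2}$ gives*
$$\sum_{t=0}^\infty\frac1n\sum_{i=1}^n\big(V^\star-V(\theta_i^t)\big)\le\frac{3\log|\mathcal A|}{\eta}.$$
*Consequently, $V(\theta_i^t)\to V^\star$ for every $i$, and $\mathbb E\{V^\star-V(\theta_{\rm out})\}\le3\log|\mathcal A|/(\eta T)$.*

**Theorem 2.2.** *There are absolute constants $C_*$ and $\rho_0<1$ with the following property. For every sufficiently large $n$ there is a symmetric lazy $W$ with $\rho\le\rho_0$ such that, whenever*
$$\eta\ge C_*(\log\log n/\log n)^{3/2}, \tag{2.3}$$
*MDNPG fails on some problem with one state, three actions and $\gamma=0$. Specifically, at least $n/4$ agents strictly prefer the unique optimal action under their own rewards, yet play it with probability tending to zero. When (2.3) is an equality, their limiting suboptimality is at least $1/4$.*

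**Corollary 2.3.** *Fix $\bar\kappa\ge1$ and $\bar\rho\in[\rho_0,1)$. Let $\eta_n^\star$ be the supremum of the step sizes for which every agent's value converges to $V^\star$, on all problems with $\kappa\le\bar\kappa$ and all lazy networks of $n$ agents with $\rho\le\bar\rho$. Then*
$$\eta_n^\star=\Theta\big((\log\log n/\log n)^{3/2}\big).$$
*The same holds if only symmetric networks are considered.*

**Remark 2.1.** The exponent has a short heuristic explanation. A network with a constant spectral gap can contain a branch of length about $\log n$ whose width shrinks geometrically. Averaging carries signals toward its thin end. A signal of frequency $\omega$ is damped at rate $\omega^2$, while the feedback between tracker and parameter amplifies it at rate $\sqrt{\eta\omega}$. The largest net rate is $\eta^{2/3}$. Disturbances start at a power of $\eta$, so they reach order one when $\eta^{2/3}\log n\approx\log(1/\eta)$.

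**Remark 2.2.** Without laziness, Theorem 2.1 holds with $\tau^{-2}$ in place of $\tau^{-3/2}$; see Section 4.1. Sharpness is claimed only in $n$ and only for lazy weights. The dependence on $\kappa$ and $\rho$ has not been optimized.

### 2.3 Related work

**Single-agent natural policy gradient.** Agarwal et al. [3] proved the $\mathcal O(1/T)$ rate of softmax NPG, and Section 3.1 uses their telescoping argument. See [4] for recent results on arbitrary constant step sizes.

**Multi-agent policy gradient.** Zeng et al. [5] study decentralized multi-task policy gradient without preconditioning. The closest global guarantee that we know is due to Yang et al. [6]. Their method tracks $Q$-functions rather than gradients, so it avoids division by probabilities. Without regularization, their bound is of order $\sqrt n\,\epsilon^{-3/2}$ iterations for fixed $\gamma$ and $\rho$. Theorem 2.1 gives order $(\log n/\log\log n)^{3/2}\epsilon^{-1}$ for MDNPG, with a polynomial dependence on $\kappa$ that [6] avoids. The statistical bias of local Fisher inverses is treated in [7]. The failure in Theorem 2.2 involves no sampling.

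**Decentralized optimization.** Standard analyses of gradient tracking [8, 9] control mean-square errors, for which the spectral gap suffices. Here a large error at very few agents can be fatal. Its growth along a branch is a form of string instability [10].

The proofs also borrow three classical ideas: the passage from linear to nonlinear instability through a dominant mode [11], test functions for blow-up [12], and the indistinguishability of networks that look alike locally [13].

## 3 Proof of main results

Write $e=(s,a)$. For an array $X=(X_i(e))$, let
$$|X|(e)=\Big(\frac1n\sum_i|X_i(e)|^p\Big)^{1/p}.$$
Let $\bar\theta^t$ be the average parameter, with policy $\bar\pi^t$ and occupancy measure $\bar q^t$. Define
$$\Psi^t=\frac1n\sum_i\Psi_i(\bar\theta^t),\qquad \phi_i^t=\theta_i^t-\bar\theta^t,\qquad w_i^t=u_i^t-\Psi^t.$$
For a nonnegative vector $X$, let $\langle X\rangle_t=|\mathcal S|^{-1}\sum_e\bar\pi^t(e)X(e)$. Finally, put $L=4\kappa^3$.

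The first lemma bounds the error of the natural gradient in terms of the step itself.

**Lemma 3.1.** *Under the conditions of Theorem 2.1, $|u^t|\le CL^2$ and $\|\phi_i^t\|_\infty\le1/L$ for all $i$ and $t$. With $\zeta=CL^2\eta\tau^{3/2}$ and all sums over $t<T$, one has*
$$\begin{aligned}
\sum|w^t|(e)&\le CL^2\tau+\zeta\sum\big(|u^t|(e)+\langle|u^t|\rangle_t\big),\\
\sum\langle|w^t|\rangle_t&\le CL^2\tau+2\zeta\sum\langle|u^t|\rangle_t,\\
\sum\langle|\phi^t|\rangle_t&\le C\eta\tau\sum\langle|u^t|\rangle_t .
\end{aligned}$$

The remaining lemmas concern the counterexample. Give agent $i$ the rewards $(\Delta_i,0,0)$, and let $z_i$ be the log-odds of action 1. Actions 2 and 3 remain equally likely, so (2.1) becomes
$$g_i^t=\Delta_if(z_i^t),\quad y^{t+1}=W(y^t+g^t-g^{t-1}),\quad x^t=z^t+\frac{\eta y^{t+1}}{f(z^t)},\quad z^{t+1}=Wx^t. \tag{3.1}$$
Here $f(z)=1/(2+2\cosh z)$ and $z^0=-\log2$. Thus $f_0:=f(z^0)=2/9$ and $f'(z^0)=f_0/3$.

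Always $|y_i^t|\le t$. Since $1/f(z)\ge e^{|z|}$, for $0<\delta\le1$ we also have
$$\eta y_i^{t+1}\ge\delta\quad\Longrightarrow\quad x_i^t\ge\max\{z_i^t,\ -\log(1/\delta)\}, \tag{3.2}$$
and symmetrically for negative trackers.

**Lemma 3.2.** *Let $0<\beta\le1/100$, and let $\eta$ be sufficiently small in terms of $\beta$. Consider (3.1) on $\mathbb Z$, where node $j$ gives weights $4\beta$, $1-5\beta$ and $\beta$ to nodes $j-1$, $j$ and $j+1$. There are periodic rewards $\Delta_j^\circ\in[-1,0]$, numbers*
$$b=\Theta\big((\beta\eta^2)^{1/3}\big),\qquad\omega=\Theta\big(\sqrt{\beta b}\big),$$
*and times $T_1\le Cb^{-1}\log(1/\eta)$ and $t_0\in[T_1-2/b,\,T_1-1/b]$ such that:*

1. *For all $j$ and $t\le T_1$, $|z_j^t-z^0|\le1/4$ and $\eta|y_j^{t+1}|\le\vartheta_t$. Here $\vartheta_t\le b$ is nondecreasing and $\sum_{t\le T_1}\vartheta_t\le1/100$.*
2. *$\eta y_0^t\ge c_1b$ whenever $|t-t_0|\le1/\omega$.*

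*All constants, including $c_1>0$, are independent of $\beta$.*

**The network.** Fix, in this order, a large constant $C_2$, a small constant $\beta$ with $1/\beta\in\mathbb N$, and a large constant $C_0$. The requirements on them appear in Section 4. Set
$$v=\tfrac3{20},\quad \ell=\lfloor1/(50\omega)\rfloor,\quad t_1=t_0+\lceil C_2/b\rceil,\quad t_2=t_1+20\ell,\quad T=t_2+5,$$
$$j_*=\lfloor v(t_2-t_0)\rfloor,\qquad k_*=t_2+2,\qquad\alpha=\beta/10,\qquad\Omega=\lceil e^{C_0T}\rceil.$$
Assume $\Omega^2\le n\le e^{1/\eta}$. Split the agents into the following classes, where $1\le j\le15T$.

| Class $I$ | Size $N_I$ | Parent | Weight $M(I,\text{parent})$ |
|---|---|---|---|
| $\mathsf V$ | $(1-2\alpha)N_{\mathsf B}$ | $\mathsf B$ | $1/2$ |
| $\mathsf B$ | $\alpha^{-1}\lfloor\alpha n/3\rfloor$ | $\mathsf H$ | $\alpha$ |
| $\mathsf H$ | all remaining agents | none | none |
| $\mathsf A_j$ | $\Omega\,4^{15T-j}$ | $\mathsf A_{j-1}$, with $\mathsf A_0=\mathsf H$ | $4\beta$ |
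| $\mathsf L_j$ | $4^{15T-j}$ | $\mathsf L_{j-1}$, with $\mathsf L_0=\mathsf A_{10T}$ | $1/5$ |

Add one *shortcut*, $M(\mathsf L_{j_*},\mathsf H)=1/\Omega$. Define the reverse weights by $N_IM(I,I')=N_{I'}M(I',I)$, and put the remainder of each row on the diagonal.

For agents $i\in I$ and $i'\in I'\ne I$, let $W_{ii'}=M(I,I')/N_{I'}$. Let $W_{ii}=M(I,I)$, and let all other entries vanish. Then $W$ is symmetric, doubly stochastic and lazy. The *branch classes* $\mathsf A_j$ and $\mathsf L_j$ contain $o(n)$ agents in total, and $N_{\mathsf B}\le N_{\mathsf H}\le4N_{\mathsf B}$.

We use two instances, indexed by $\varsigma\in\{0,1\}$:
$$\Delta_{\mathsf V}=1,\qquad\Delta_{\mathsf A_j}=\Delta^\circ_{j-10T}\quad(j\ge5T),\qquad\Delta_{\mathsf A_{k_*}}=-\varsigma.$$
All other rewards vanish. Agents in one class have identical iterates. We therefore index (3.1) and $K_k$ by classes, with $M$ in place of $W$.

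**Lemma 3.3.** *One has $\rho\le1-\alpha/4$. Moreover:*

1. *For $I\in\{\mathsf V,\mathsf B\}$, $K_k(I,I')\ge0$ for all branch classes $I'$ and $k\ge0$. Also, $K_1(I,\mathsf V)\le0$, and $K_k(I,\mathsf V)\le-c2^{-k}$ for $k\ge2$.*
2. *For $I\notin\{\mathsf V,\mathsf B\}$, $K_k(I,\mathsf V)\ge0$ for all $k\ge0$. For $I\in\{\mathsf H,\mathsf A_1\}$ and $k\ge2$, $K_k(I,\mathsf V)\ge c2^{-k}$.*

**Lemma 3.4.** *For $t\le k_*$, the two instances have the same $z^t$ and $y^{t+1}$ outside the ball of radius $t+1$ around $\mathsf A_{k_*}$. Their values of $y_{\mathsf B}^{t_2+3}$ differ by at least $c\beta^T/n$. In both instances,*
$$y_{\mathsf H}^{t+1}\ge c2^{-t}\quad(2\le t\le t_2+1),\qquad y_{\mathsf A_1}^{t+1}\ge c2^{-t}\quad(2\le t\le t_2).$$

**Lemma 3.5.** *In both instances, $x_{\mathsf L_{j_*}}^{t_2}\ge\exp(\eta^{-2}/2)$.*

### 3.1 Proof of Theorem 2.1

Fix a deterministic optimal policy for the average reward. Let $d^\star$ be its state visitation distribution and $e_s$ its state-action pair at $s$. Put $\delta_t=V^\star-V(\bar\theta^t)$ and $\Sigma=\sum_{t<T}\delta_t$, where $T$ is arbitrary in this subsection.

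The suboptimality of $\bar\pi^t$ at any state is at most $\delta_t/\min_s\mu(s)$. Therefore $\Psi^t(e)\le\kappa\delta_t$ for every $e$, and $|\Psi^t(e_s)|\le\kappa\delta_t$. Advantages have mean zero under $\bar\pi^t$, so $\langle|\Psi^t|\rangle_t\le2\kappa\delta_t$.

Define
$$U=\sum_{t<T}\langle|u^t|\rangle_t+\max_s\sum_{t<T}|u^t|(e_s),$$
and define $\mathcal E$ in the same way with $w$ in place of $u$. Then $U\le3\kappa\Sigma+\mathcal E$, while Lemma 3.1 gives $\mathcal E\le CL^2\tau+3\zeta U$. Since $\zeta\le Cc_0/L$, we obtain
$$U\le C(\kappa\Sigma+L^2\tau),\qquad\mathcal E\le C(L^2\tau+\zeta\kappa\Sigma). \tag{3.3}$$

The average parameter moves by $\eta\bar u^t$, where $\bar u^t=\frac1n\sum_iu_i^t$. Hence
$$\log\bar\pi^{t+1}(e_s)-\log\bar\pi^t(e_s)=\eta\bar u^t(e_s)-\log Z_t(s),\qquad Z_t(s)=\sum_a\bar\pi^t(a|s)e^{\eta\bar u^t(s,a)}.$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, together with $|\mathcal S|\le\kappa$, we get
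$$\log Z_t(s)\le\eta\kappa\langle|w^t|\rangle_t+C\eta^2L^2\kappa\langle|u^t|\rangle_t.$$
The performance difference identity [3] states that $\delta_t=\sum_sd^\star(s)\Psi^t(e_s)$. Telescoping and applying (3.3) yield
$$\Sigma\le\frac{\log|\mathcal A|}\eta+\kappa\mathcal E+C\eta L^2\kappa U\le\frac{\log|\mathcal A|}\eta+C\kappa L^2\tau+C\kappa^2\zeta\Sigma.$$
For small $c_0$, this implies $\Sigma\le2\log|\mathcal A|/\eta$.

Finally, (1.1) and $\|\phi_i^t\|_\infty\le1/L$ give $\frac1n\sum_i|V(\theta_i^t)-V(\bar\theta^t)|\le CL\langle|\phi^t|\rangle_t$. The sum of these terms over $t<T$ is at most $CL\eta\tau U\le\log|\mathcal A|/\eta$. Letting $T\to\infty$ completes the proof. ∎

### 3.2 Proof of Theorem 2.2

Multiplying $\eta$ by a constant and dividing all rewards by it leaves $z$ unchanged. We may thus assume equality in (2.3). Since $T\le C\eta^{-2/3}\log(1/\eta)$, a large $C_*$ ensures $\Omega^2\le n\le e^{1/\eta}$ for all large $n$.

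The average reward of action 1 is $N_{\mathsf V}/n-o(1)\ge1/4$. It therefore suffices to show that $z_{\mathsf V}^t\to-\infty$ in one of the two instances.

*A large value of $|z_{\mathsf V}|$ is irreversible.* All rewards outside $\mathsf V$ are nonpositive, and those of $\mathsf B$ and $\mathsf H$ vanish. By (2.2) and Lemma 3.3,
$$y_I^{t+1}\le f(z_{\mathsf V}^t)-c2^{-t}\qquad(I\in\{\mathsf V,\mathsf B\},\ t\ge2).$$
Suppose that, for some $t\ge2$ and a sufficiently large constant $C_3$,
$$|z_{\mathsf V}^t|\ge C_3\big(t+\log(1/\eta)\big). \tag{3.4}$$
Then both trackers are at most $-c2^{-t}$. It follows from (3.1) that $x_{\mathsf V}^t\le-5|z_{\mathsf V}^t|$, and from (3.2) that $x_{\mathsf B}^t\le|z_{\mathsf V}^t|$. Hence
$$z_{\mathsf V}^{t+1}=\tfrac12(x_{\mathsf V}^t+x_{\mathsf B}^t)\le-2|z_{\mathsf V}^t|.$$
Thus (3.4) persists and $z_{\mathsf V}^t\to-\infty$.

*One instance satisfies (3.4).* Suppose that neither does. Then $|x_{\mathsf V}^t|\le e^{CT}$ for $2\le t\le T$, and the same bound holds for $x_{\mathsf B}^t=2z_{\mathsf V}^{t+1}-x_{\mathsf V}^t$.

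By Lemma 3.4 and (3.2), both $x_{\mathsf H}^{t_2}$ and $x_{\mathsf A_1}^{t_2}$ are at least $-CT$. The only other input to $\mathsf H$, apart from $\mathsf B$, is the shortcut. Its weight is at least $1/(\Omega n)$. Lemma 3.5, followed by Lemma 3.4, now gives
$$x_{\mathsf H}^{t_2+1}\ge z_{\mathsf H}^{t_2+1}\ge e^{1/\eta},\qquad\text{and so}\qquad z_{\mathsf B}^{t_2+2}\ge\tfrac\alpha2e^{1/\eta}.$$
Since $|x_{\mathsf B}^{t_2+2}|\le e^{CT}$, equation (3.1) forces
$$|y_{\mathsf B}^{t_2+3}|\le\exp\big(-e^{1/(2\eta)}\big)$$
in both instances. This contradicts the separation $c\beta^T/n$ in Lemma 3.4. ∎

## 4 Proofs

### 4.1 Proof of Lemma 3.1

*Network estimates.* The matrix $W^k-J$ has norm at most $\rho^k$ on $\ell_2$ and at most $2$ on $\ell_\infty$. By Riesz–Thorin interpolation,
$$\|W^k-J\|_{p\to p}\le2e^{-2k/\tau}. \tag{4.1}$$
Write $W=(I+W')/2$ with $W'$ doubly stochastic. Expanded in powers of $W'$, the matrix $W^k(W-I)$ has coefficients that are differences of binomial probabilities. Their absolute sum is at most $C/\sqrt{k+1}$.

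For $k\ge1$ we have $K_k=W^{\lceil k/2\rceil}(W-I)(W^{\lfloor k/2\rfloor}-J)$. Hence $\|K_k\|_{p\to p}\le C(k+1)^{-1/2}e^{-k/\tau}$, and
$$\sum_{k\ge0}\|K_k\|_{p\to p}\,e^{k/(2\tau)}\le C\sqrt\tau. \tag{4.2}$$
This is the only use of laziness. Without it, (4.1) bounds the sum by $C\tau$, which justifies Remark 2.2.

*Regularity.* By (1.1), any value function with rewards in $[-1,1]$ has derivative at most $2H^2\pi_\theta(e')$ in absolute value along coordinate $e'$. The quantity $Hd_\theta(s)$ is such a value function, and $d_\theta(s)\ge1/\kappa$. Since $H|\mathcal S|\le\kappa$, we get $\|\Psi_i\|_\infty\le L$ and
$$|\partial_{e'}\log q_\theta(e)|\le\mathbf 1\{e=e'\}+\frac{L\pi_\theta(e')}{|\mathcal S|},\qquad|\partial_{e'}\Psi_i(\theta)(e)|\le\frac{L\pi_\theta(e')}{|\mathcal S|}. \tag{4.3}$$

*Induction.* Suppose $|u^{t'}|\le B:=C'L^2$ for all $t'<t$, where $C'$ is a large constant. We have
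$$\phi^{t'}=\eta\sum_{k=1}^{t'}(W^k-J)u^{t'-k}. \tag{4.4}$$
For $t'\le t$ and small $c_0$, it follows that
$$\|\phi_i^{t'}\|_\infty\le n^{1/p}\eta\tau B\le\eta\tau^{3/2}B\le1/(2L).$$
The average parameter moves by at most $\eta B$ per step. Thus $\log\bar q$ and $\log\bar\pi$ move by at most $1/(4\tau)$ per step. Moreover, every agent's policy and occupancy measure are within constant factors of $\bar\pi^{t'}$ and $\bar q^{t'}$.

Write $\mathcal T_tX=X+\langle X\rangle_t$, so that $\mathcal T_tX\le e^{k/(4\tau)}\mathcal T_{t-k}X$. By (4.3) and Minkowski's inequality,
$$\Big|\frac{Jg^t}{q_{\theta^t}}-\Psi^t\Big|\le CL^2\,\mathcal T_t|\phi^t|,\qquad|g^{t'+1}-g^{t'}|\le CL^2\bar q^{t'}\,\mathcal T_{t'}|\theta^{t'+1}-\theta^{t'}|\quad(t'<t).$$
Insert these bounds into
$$y^{t+1}=Jg^t+(W^{t+1}-J)g^0+\sum_{k=1}^t(W^k-J)(g^{t-k+1}-g^{t-k})$$
and divide by the local occupancy measures. This gives
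$$|w^t|\le CL^2\Big(e^{-t/\tau}+\mathcal T_t|\phi^t|+\sum_{k=1}^te^{-k/\tau}\mathcal T_{t-k}|\theta^{t-k+1}-\theta^{t-k}|\Big).$$
Now substitute (2.2) and (4.4). By (4.1) and (4.2), there are numbers $h_k\ge0$, independent of $t$, with
$$|w^t|\le CL^2e^{-t/\tau}+\sum_{k=1}^th_k\mathcal T_{t-k}|u^{t-k}|,\qquad\sum_kh_ke^{k/(4\tau)}\le\zeta. \tag{4.5}$$
Therefore $|u^t|\le L+CL^2+2\zeta B\le B$, which closes the induction.

Summing (4.5) over $t$ proves the first inequality of the lemma. Applying $\langle\cdot\rangle_t$ to (4.5) and (4.4) before summing proves the other two. ∎

### 4.2 Proof of Lemma 3.2

*Fourier modes.* For a period $N$, put $s_m=|\sin(\pi m/N)|$ and $b=\sqrt{\eta\beta s_1}$. Choose $N$ so that $10\beta s_1^2=(0.6+o(1))b$, and let $\omega=6\beta s_1=6b^2/\eta$. Then $b$ and $\omega$ have the stated orders, and $\eta\ll b\ll\omega\ll1$.

Mode $m\in\mathbb Z_N$ has eigenvalue $\lambda=1-10\beta s_m^2-3\mathrm i\beta\sin(2\pi m/N)$. It satisfies
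$$|1-\lambda|\le10\beta s_m,\qquad9.5\,\beta s_m^2\le1-|\lambda|\le10\beta s_m^2.$$
The polynomial $D(\xi)=(\xi-\lambda)^2+\frac\eta6\lambda^2(\xi-1)$ has roots
$$\xi_\pm=\lambda\Big(1\pm\sqrt{\eta(1-\lambda)/6}\Big)+\mathcal O(\eta).$$
Put $\chi=s_m/s_1$. There are three cases.

- For $m=0$, the roots are $1$ and $1-\eta/6$.
- For $m=1$, the square root is $(1+o(1))be^{\mathrm i\pi/4}$. Hence $\sigma:=\log|\xi_+|\in[0.1b,0.14b]$, $|\xi_-|<1$ and $|\arg\xi_+|=(1+o(1))\omega$. The case $m=-1$ is conjugate.
- Otherwise $\chi\ge2-o(1)$, and
$$|\xi_\pm|\le1-(0.57-o(1))b\chi^2+b\sqrt{5\chi/3}\le1-0.1b\chi^2.$$

Let $r=e^{3\sigma/2}$. For every mode,
$$r-|\xi_\pm|\ge cb(1+\chi^2),\qquad|\xi_\pm-\lambda|\le Cb(1+\chi),\qquad|\xi_\pm-1|\le C\omega(1+\chi).$$
Represent a sequence by $\hat X(\xi)=\sum_tX^t\xi^{-t}$, and use the norm $\sup_tr^{-t}|X^t|$. The causal filters
$$\frac1{\xi-\xi_\pm},\qquad\frac{\xi-\lambda}{\xi-\xi_\pm},\qquad\frac{\xi-1}{\xi-\xi_\pm} \tag{4.6}$$
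then have norms at most $C/b$, $C$ and $Cb/\eta$, respectively.

*Perturbation equations.* Let $\varepsilon=\eta/b$, $\tilde\Delta_j=\varepsilon\cos(2\pi j/N)$ and $\Delta^\circ=-\frac12+\tilde\Delta$. With constant rewards $-\frac12$, the solution is $\tilde z^t=z^0-\eta t/2$ and $\tilde y^{t+1}=-f(\tilde z^t)/2$.

The deviations $Z^t=z^t-\tilde z^t$ and $Y^t=\eta(y^{t+1}-\tilde y^{t+1})/f_0$ satisfy
$$Z^{t+1}=W(Z^t+Y^t+E^t),\qquad Y^t=W(Y^{t-1}+G^t-G^{t-1}),$$
with $Z^0=Y^{-1}=G^{-1}=0$. Here $G=-\frac\eta6Z+Q$ and $Q=\eta\tilde\Delta+R+R'$, where
$$\begin{aligned}
E&=Y\big(f_0/f(z)-1\big)+\tfrac\eta2\big(1-f(\tilde z)/f(z)\big),\\
R&=\eta\Delta^\circ\big(f(z)-f(\tilde z)\big)/f_0+\tfrac\eta6Z,\\
R'&=\eta\tilde\Delta\big(f(\tilde z)/f_0-1\big).
\end{aligned}$$
In each mode,
$$\hat Z=\frac{\lambda^2(\xi-1)\hat Q+\lambda(\xi-\lambda)\hat E}{D(\xi)},\qquad\hat Y=\frac{\lambda(\xi-1)(\xi-\lambda)\hat Q-\frac\eta6\lambda^2(\xi-1)\hat E}{D(\xi)}. \tag{4.7}$$

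Put $a_t=\varepsilon^2e^{\sigma t}$. The forcing $\eta\tilde\Delta$ involves only the modes $\pm1$. By partial fractions, its contributions to $Z^t$ and $Y^t/b$ are $\mathcal O(a_t)$. Its contribution to $Y_0^t$ is
$$\tfrac12ba_t\big(\cos(t\arg\xi_+)+o(1)\big)+\mathcal O(b\varepsilon^2). \tag{4.8}$$

*The remainder.* Let $T_1$ be the last time with $a_t\le a_*$, where $a_*$ is a small absolute constant. For $T'\le T_1$, define
$$\|X\|_\nu=\sum_m\sup_{t\le T'}a_t^{-\nu}|X^t_{[m]}|,$$
where $X_{[m]}^t$ is the normalized spatial Fourier coefficient. These norms satisfy $\|XX'\|_{\nu+\nu'}\le\|X\|_\nu\|X'\|_{\nu'}$.

Suppose that $\|Z\|_1$ and $\|Y\|_1/b$ are at most $C'$, chosen to exceed the bound on the linear part by $1$. Note that $\varepsilon+\eta t\le Ca_t^{1/2}$. Expanding $f$ and $1/f$ in power series around $z^0$ gives, for small $a_*$,
$$\|E\|_{3/2}\le C''b,\qquad\|R\|_{3/2}\le C''\eta,$$
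with $C''$ depending only on $C'$. The time increments of $R'$ are $\mathcal O(b^2\varepsilon^3)$ and involve only the modes $\pm1$.

By (4.6) and (4.7), the terms $E$, $R$ and $R'$ contribute at most $C(1+C'')$ to $\|Z\|_{3/2}$ and $\|Y\|_{3/2}/b$. Their contribution to $\|Z\|_1$ and $\|Y\|_1/b$ is therefore at most $C(1+C'')a_*^{1/2}\le1$.

Now $Z^t$ depends only on earlier forcing, and $Y^t$ depends only on earlier forcing and $Z^t$. Induction on $T'$ therefore proves all these bounds up to $T_1$.

Since $\eta y^{t+1}=f_0Y^t+\mathcal O(\eta)$, part 1 follows with $\vartheta_t=Cba_t+\eta$ and small $a_*$. On $[T_1-2/b,T_1-1/b]$ we have $a_t=\Theta(a_*)$, and $Y_0^t$ equals (4.8) up to $\mathcal O(ba_t^{3/2})$. This interval contains many periods of the cosine. Choosing $t_0$ at one of its peaks proves part 2, because $\cos1>1/2$. ∎

### 4.3 Proof of Lemma 3.3

Define $\Phi(\mathsf A_j)=2^j$ and $\Phi(\mathsf L_j)=2^{10T+j}$ for $j\ge1$, and let $\Phi=0$ on $\mathsf V,\mathsf B,\mathsf H$. For large $C_0$, direct calculation gives
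$$M\Phi\le(1-\beta/2)\Phi\ \text{ on branch classes},\qquad M\Phi(\mathsf H)=o(1). \tag{4.9}$$

*Spectral gap.* Deleting $\mathsf H$ splits $M$ into two blocks. The block $\{\mathsf V,\mathsf B\}$ has spectral radius $\frac12+\frac12\sqrt{1-2\alpha}\le1-\alpha/2$. The other block has spectral radius at most $1-\beta/2$, by (4.9). Since $M$ is reversible, interlacing bounds its second eigenvalue by $1-\alpha/2$.

The remaining eigenvalues of $W$ are diagonal entries $M(I,I)\le1-\alpha/4$. All eigenvalues are nonnegative by laziness, so $\rho\le1-\alpha/4$.

*Signs.* For a row vector $\delta$ with sum zero, put $S=-\delta_{\mathsf V}-\delta_{\mathsf B}$. Consider the cone given by
$$\delta_{\mathsf V},\delta_{\mathsf B}\le0,\qquad\delta_I\ge0\ \text{ for all other }I,\qquad\delta\Phi\le S/2.$$
In this cone $S/2\le\delta_{\mathsf H}\le S$. Since $M(\mathsf H,\mathsf B)\le\alpha$, the vector $\delta'=\delta M$ satisfies
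$$\delta'_{\mathsf V},\delta'_{\mathsf B}\le-(\tfrac12-\alpha)S,\qquad\delta'_{\mathsf H}\ge(\tfrac14-\alpha)S,$$
and its branch entries are nonnegative. Thus $S'\ge(1-2\alpha)S$. By (4.9), $\delta'\Phi\le(1-\beta/2+o(1))S/2\le S'/2$. The cone is therefore invariant.

The row $K_1(\mathsf V,\cdot)$ has just two nonzero entries, $-\alpha/2$ at $\mathsf V$ and $\alpha/2$ at $\mathsf H$. The row $K_1(\mathsf B,\cdot)$ equals $\alpha M(\mathsf H,\cdot)$, minus $\alpha/2$ at each of $\mathsf B$ and $\mathsf H$. Both rows lie in the cone with $S\ge\alpha/4$.

As $K_{k+1}=K_kM$ for $k\ge1$, part 1 follows. So does $K_k(\mathsf V,\mathsf H)\ge c2^{-k}$ for $k\ge1$. Part 2 now follows from reversibility and $K_k(\mathsf A_1,\mathsf V)\ge4\beta K_{k-1}(\mathsf H,\mathsf V)$. ∎

### 4.4 Proof of Lemma 3.4

Apart from $\mathsf A_{k_*}$ itself, every class with a nonzero reward is at distance at least $k_*+2$ from $\mathsf A_{k_*}$. We argue by induction on $t\le k_*$.

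If the two versions of $z^{t'}$ agree outside radius $t'+1$ for all $t'\le t$, then the gradients up to time $t$ differ only at $\mathsf A_{k_*}$. By (2.2), $y^{t+1}$ agrees outside radius $t+1$. Hence $z^{t+1}$ agrees outside radius $t+2$. This proves the first claim.

The class $\mathsf B$ is at distance exactly $k_*+1$. By (2.2), the two values of $y_{\mathsf B}^{k_*+1}$ differ by
$$M^{k_*+1}(\mathsf B,\mathsf A_{k_*})f_0=\alpha M(\mathsf H,\mathsf A_1)\beta^{k_*-1}f_0\ge c\beta^T/n.$$

For the last claim, split (2.2) according to the source of the gradient.

- By Lemma 3.3, $\mathsf V$ contributes at least $K_t(I,\mathsf V)f_0\ge c2^{-t}$.
- The classes $\mathsf A_j$ with $j\ge5T$ can be reached within $T$ steps only through the shortcut. They contribute $\mathcal O(T^2/\Omega)$.
- The class $\mathsf A_{k_*}$ is reached only at the last time in each stated range. It contributes at most $\beta^{k_*-1}$ in absolute value.

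The last two contributions are $o(2^{-T})$ for large $C_0$. ∎

### 4.5 Proof of Lemma 3.5

*Step 1: $\mathsf A_{10T}$ follows node $0$ of Lemma 3.2 until time $T_1$.* By Lemma 3.4, we may take $\varsigma=0$ in this step.

For each $I$, the numbers $K_k(I,\mathsf V)$ with $k\ge1$ have one sign, and their sum telescopes. Thus $\sum_k|K_k(I,\mathsf V)|\le2$. Splitting (2.2) as in Section 4.4 gives $|y_I^t|\le1$ for $t\le T$ on $\mathsf V,\mathsf B,\mathsf H,\mathsf A_1,\dots,\mathsf A_{3T}$.

The following three statements now hold for $t\le T_1$, by simultaneous induction.

1. On $\mathsf V,\mathsf B,\mathsf H$ and on $\mathsf A_j$ with $j\le3T-t$, one has $|z^t-z^0|\le C\eta t$. Indeed, $1/f\le8$ when $|z-z^0|\le1$, and the shortcut adds $\mathcal O(1/\Omega)$ per step.
2. On $\mathsf A_{10T+j}$ with $|j|\le4T-2t$, the triple $(z^t,y^t,g^{t-1})$ is within $\eta$ of its value at node $j$ in Lemma 3.2. Indeed, one iteration uses classes within distance two and is $C$-Lipschitz there. The weights differ only through $M(\mathsf A_{10T},\mathsf L_1)\le4^{10T}/\Omega$. The accumulated error is at most $C^T/\Omega\le\eta$ for large $C_0$.
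3. On every $\mathsf L_j$, one has $|z^t-z^0|\le1$. Indeed, these classes have zero rewards, so their trackers average past inputs from $\mathsf A_{10T}$ and $\mathsf H$. Hence $\eta|y^{t+1}|\le\vartheta_t+2\eta$, and $|z^t-z^0|\le\frac14+\frac8{100}+o(1)$.

*Step 2: a moving window with positive trackers.* From now on the subscript $j$ stands for $\mathsf L_j$, including $\mathsf L_0=\mathsf A_{10T}$. Put $\iota^t=y_0^t+g_0^t-g_0^{t-1}$, and let $\iota^t=0$ for $t<0$. By Step 1 and Lemma 3.2,
$$\eta\iota^t\ge c_1b-2\eta\quad(|t-t_0|\le1/\omega),\qquad\eta|\iota^t|\le2b\quad(t\le T_1).$$
In addition, $|\iota^t|\le T+1$ for $t\le T$.

Let $G_j$ be the hitting time of $0$ for a walk started at $j$ that steps down with probability $1/5$ and up with probability $1/20$. It is a sum of $j$ independent, identically distributed variables with mean $1/v$ and exponential tails. For $1\le j\le C_2/b$ and $t<T$, unrolling the tracker gives
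$$y_j^{t+1}=\mathbb E\,\iota^{t+1-G_j}+\mathcal O(T^2/\Omega).$$
The error term accounts for the shortcut.

Suppose $|j-v(t-t_0)|\le3\ell$. By Chebyshev's inequality, $|t+1-G_j-t_0|>1/\omega$ has probability at most $CC_2\omega^2/b=\mathcal O(C_2\beta)$. The event $t+1-G_j>T_1$ has probability exponentially small in $1/b$. Choosing $\beta$ small therefore gives
$$\eta y_j^{t+1}\ge\tfrac12c_1b,\qquad\text{and hence}\qquad x_j^t\ge z_j^t+c_1b\cosh z_j^t, \tag{4.10}$$
for all $t\le t_2$ and $j\ge1$ with $|j-v(t-t_0)|\le3\ell$.

*Step 3: blow-up in the window.* The constants in this step do not depend on $\beta$ or $C_2$. Let $\varphi(u)=\cos^4(\pi u/2)\mathbf 1\{|u|\le1\}$. For $t_0+20\ell\le t\le t_1$, define
$$\varphi_t(j)=\frac4{3\ell}\,\varphi\Big(\frac{j-v(t-t_0)}\ell\Big),\qquad m_t=\sum_j\varphi_t(j)z_j^t,$$
and let $\psi_t=\varphi_{t+1}M$ for $t<t_1$. Both $\varphi_t$ and $\psi_t$ are probability vectors. They are supported in the window, away from $0$ and $j_*$.

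The drift of $M$ cancels the motion of the window, and $|\varphi''|\le C\sqrt\varphi$. Since $\varphi$ is unimodal, Taylor's formula gives
$$\varphi_t\le C\psi_t,\qquad|\psi_t-\varphi_t|\le C\ell^{-2}\sqrt{\psi_t/\ell}.$$
By Cauchy–Schwarz,
$$\Big|\sum_j(\psi_t-\varphi_t)(j)z_j^t\Big|\le C\ell^{-2}\Big(\sum_j\psi_t(j)(z_j^t)^2\Big)^{1/2}\le C\beta b\sum_j\psi_t(j)\cosh z_j^t.$$
Now $m_{t+1}=\sum_j\psi_t(j)x_j^t$. For small $\beta$, inequality (4.10) and Jensen's inequality yield
$$m_{t+1}\ge m_t+cb\cosh m_t.$$

Whatever its starting value, $m_t$ becomes nonnegative within $C/b$ steps, because $e^{m_t}$ increases by at least $cb/2$ per step. Crossing $[k,k+1]$ then takes at most $1+Ce^{-k}/b$ steps. So $m_t\ge10\log(1/\eta)$ within $C/b$ steps, and two more steps give $m_t\ge\exp(\eta^{-2})$. For large $C_2$, some $j$ with $|j-v(t_1-t_0)|\le\ell$ therefore has $z_j^{t_1}\ge\exp(\eta^{-2})$.

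*Step 4: arrival at the shortcut.* Join $(j,t_1)$ to $(j_*,t_2)$ by a path with steps in $\{0,\pm1\}$ that stays within $2\ell$ of the center of the window.

By (3.2), (4.10) and Lemma 3.4, every value $x$ averaged along this path is at least $-CT$, including $x_{\mathsf H}$. Also, $x\ge z$ along the path, and each step has weight at least $1/20$. The large value thus shrinks by a factor of at most $40$ per step, and
$$x_{j_*}^{t_2}\ge40^{-T}\exp(\eta^{-2})\ge\exp(\eta^{-2}/2).\qquad∎$$

## 5 Conclusions

We have determined the order in $n$ of the largest step size for which exact MDNPG converges globally with softmax policies and lazy weights. Below it, the method has the $\mathcal O(1/(\eta T))$ rate of centralized NPG. Above it, a disturbance among a vanishing fraction of the agents can permanently reverse the decisions of a constant fraction.

Several questions remain open. One is the sharp joint dependence on $n$ and $\rho$, together with the exponent for weights that are not lazy. Another is whether the polynomial dependence on $\kappa$ can be reduced. A third is whether sampling noise or damping of the FIM changes the critical order.
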